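\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cnt}{\mathrm{cnt}}
\newcommand{\paid}{\mathrm{paid}}
\newcommand{\eps}{\varepsilon}

\title{Real-Time Influence Maximization on Cascades of Unbounded Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stream Influence Maximization (SIM) tracks $k$ users who together influence the most users in a sliding window of $N$ social actions. Known algorithms pay for every ancestor of every action. In general networks with deletions, the Strong Exponential Time Hypothesis (SETH) rules out any constant ratio in polylogarithmic update time. We show that both obstacles can be avoided when influence moves forward in time.

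In our streams each action responds to $O(1)$ earlier actions, each response transmits influence independently with a given probability, and the objective is the expected number of distinct users reached. Suppose that influence is traced back $O(N)$ actions and that the stream, of length at most $T$, is fixed in advance. With high probability, we maintain a $(1/2-\eps)$-approximate seed set at every step in $O(\eps^{-6}\log^6T)$ expected amortized time per action. The bound does not depend on the depth of the cascades, on $k$, or on the sizes of the influence sets. In the same time we achieve ratio $1-1/e-\eps$ against a slightly shorter window. At each step this gives essentially the optimal ratio for all but an $\eps$ fraction of the window sizes in a doubling range. The results cover independent cascades on temporal contact networks.

Tracing influence back $M$ actions costs an extra factor $\min\{d,M/N\}$, where $d$ bounds the number of ancestors of an action. Under SETH, this factor cannot be improved polynomially in general, and the restriction to time-respecting paths cannot be dropped.
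\end{abstract}

\section{Introduction}

Influence Maximization (IM) chooses $k$ seed users so that a message started from them reaches as many users as possible~\cite{KKT}. Since influence changes quickly, Wang, Fan, Li and Tan~\cite{WFLT} proposed to read it from the stream of user actions. Their SIM query follows chains of replies and maintains seeds for the latest $N$ actions. Their Sparse Influential Checkpoints achieve ratio $1/4-\eps$ with $O(d\,\eps^{-2}\log N\log k)$ evaluations of the influence function per action, where $d$ is the number of ancestors of the action.

This guarantee is useful when cascades are shallow. A single long thread makes $d$ linear in $N$, and each evaluation operates on sets that may also have linear size. In a temporal contact network, where a message can pass through any chronological sequence of contacts, large $d$ is the normal case. There is also evidence that multi-hop influence is incompatible with fast deletions. Peng~\cite{Peng} proved under SETH that fully dynamic IM needs almost linear update time for any constant ratio.

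We show that action streams escape this barrier. Their cascades may be arbitrarily deep, may merge, and may transmit at random, and the seeds can still be maintained in polylogarithmic time. To our knowledge this is the first such bound for a multi-hop diffusion model in which interactions expire.

The main tool is a \emph{zoned reverse search}. It follows sampled users backwards through the cascades and gives up on a sample once it has met many actions. A single cap on this number fails in a sliding window, because it may be spent on actions that are about to expire. We give every dyadic interval of the stream its own cap and its own work quota, and continue the search whenever one interval is willing to pay. The total work is then nearly linear. At any time, logarithmically many of the intervals certify that the unexplored parts of the cascades do not matter.

Our contributions are as follows. The algorithmic results concern the cardinality objective and streams that are fixed in advance. They hold with high probability, and their times are expected and amortized.
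\begin{itemize}
\item We extend SIM to probabilistic cascades with at most $\Delta$ parents per action, traced back $M\ge N$ actions. Let $\mu=\min\{d,M/N\}$. Under SETH, no constant ratio is possible in time $\mu^{1-\delta}T^{o(1)}$, or in time $N^{1-\delta}$ if paths may ignore the order of time. (Section~\ref{sec:problem})
\item We develop the zoned reverse search, which replaces the implicit influence sets by a short explicit list of memberships. (Section~\ref{sec:search})
\item We maintain ratio $1/2-\eps$ for the exact window in time $O(\Delta\mu\,\eps^{-6}\log^6T)$ per action. (Sections~\ref{sec:exact} and~\ref{sec:analysis})
\item In the same time we maintain ratio $1-1/e-\eps$ against a window shorter by at most $\eps^2N$. At each step, this gives ratio $1-1/e-2\eps$ for all but an $\eps$ fraction of the sizes $N\in(N_0,2N_0]$. (Section~\ref{sec:checkpoints})
\end{itemize}

\section{Related Work}

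\subsection{Influence Maximization}

\noindent\textbf{Static networks.}
Beating $1-1/e$ is NP-hard already for maximum coverage~\cite{Feige}. Borgs et al.~\cite{BBCL} approach this ratio by reverse searches from sampled users under a work budget. Such searches go back to Cohen~\cite{Cohen}. Seddighin~\cite{Seddighin} and Zhang~\cite{Zhang} recently removed the factor $k$ from the running time by capping the searches. Spaeh et al.~\cite{SHEN} obtain nearly linear time on a fixed collection of observed cascades. Kumar and Calders~\cite{KC} study influence along time-respecting paths in a stored log. These algorithms compute one solution for one input.

\noindent\textbf{Dynamic networks.}
Ohsaka et al.~\cite{OAYK} maintain an index of reverse searches, without a sublinear bound on the update time. Zhao et al.~\cite{ZSWLZ} obtain ratios $1/2-\eps$ and $1/3-\eps$ for networks with decaying edges, and count evaluations of a reachability function. For growing networks, Peng~\cite{Peng} achieves $1-1/e-\eps$ in $k\cdot\mathrm{poly}(\log n,1/\eps)$ amortized time. We use his moving threshold in Section~\ref{sec:checkpoints}, and Theorem~\ref{thm:hard}(b) adapts his lower bound to sliding windows.

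\subsection{Streaming and Dynamic Submodular Optimization}

A fixed threshold gives ratio $1/2-\eps$ on append-only streams~\cite{BMKK}. On sliding windows, ratios $1/4-\eps$~\cite{CNZ} and $1/3-\eps$~\cite{ELVZ} are known in small space. Fully dynamic algorithms reach $1/2-\eps$ with polylogarithmically many evaluations~\cite{LMNTZ}, and a better constant needs polynomially many~\cite{CP}. Treating each changed influence set as a deletion and an insertion gives ratio $1/2-\eps$ for deterministic SIM, with a number of evaluations proportional to $d$. What is new in Theorem~\ref{thm:exact} is therefore the running time and the generality of the cascades, and not the constant $1/2$.

Sampling the universe and capping the degree of each element is the coverage sketch of Bateni, Esfandiari and Mirrokni~\cite{BEM}. Our search builds on this sketch and on the capped searches of~\cite{Seddighin,Zhang}. We add the overlapping caps and quotas that keep it valid under expiry.

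\subsection{Computation on Sliding Windows}

Smooth histograms~\cite{BO} and the checkpoints of~\cite{WFLT} run several append-only algorithms with different starting times. When deletion times are known, an append-only algorithm can instead be rolled back~\cite{Chan,PR}. Rollback needs a worst-case bound per insertion, which reverse searches lack. We apply it only after the search has made the instance explicit.

\section{Problem Statement}\label{sec:problem}

We identify actions with their positions $1,2,\ldots$ in the stream. Action $b$ arrives with a user $u(b)$ and at most $\Delta$ \emph{parents} $a<b$, where $\Delta\ge1$. Each arc $(a,b)$ comes with a probability and is \emph{live} with that probability, independently of the other arcs. We write $a\leadsto b$ if a path of live arcs leads from $a$ to $b$. The empty path is allowed.

\begin{definition}
A \emph{frame} $F=(W,V)$ is a pair of intervals of actions $W\subseteq V$ with the same right end. For a set $S$ of users, let
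\[
I_F(S)=\{u(b): b\in W,\ a\leadsto b\text{ for some }a\in V\text{ with }u(a)\in S\}.
\]
Let $\sigma_F(S)=\mathbb E|I_F(S)|$ and $\OPT_F=\max_{|S|\le k}\sigma_F(S)$.
\end{definition}

\begin{definition}
Fix a window size $N$ and a horizon $M\ge N$. At time $t$, let $W_t$ and $V_t$ consist of the last $N$ and the last $M$ actions (all actions, if there are fewer). SIM asks to maintain a set of at most $k$ users that approximately maximizes $\sigma_{F_t}$, where $F_t=(W_t,V_t)$.
\end{definition}

The stream does not depend on the algorithm's random choices. We know a number $T\ge4$ that bounds its length, $M$ and $1/\eps$. Every action has at most $d$ ancestors, counting itself, and $\mu=\min\{d,M/N\}$. Arithmetic, coin flips and hash table operations take expected constant time. \emph{Amortized time $x$} means that any $N$ consecutive actions are processed in expected time $O(Nx)$.

\begin{example}
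Let $\Delta=1$, let all probabilities be $1$, and let $M=T$. This is the query of~\cite{WFLT} with the cardinality function, and $\mu\le d$. If every action is at most $\ell$ positions from the root of its thread, then $M=N+\ell$ defines the same query. In that case $\mu\le1+\ell/N$, however deep the threads are.
\end{example}

\begin{example}
A temporal network is a stream of contacts $(u,v,p)$. If $u$ is informed when the contact occurs, then $u$ informs $v$ with probability $p$. Seeds are informed at the start of the window. Encode a contact by an action of $u$ followed by an action of $v$. Each of the two has the previous action of its own user as a parent, with probability $1$. The second also has the first as a parent, with probability $p$. Take $M=N$ to be twice the number of contacts in the window. After each contact, $\sigma_{F_t}(S)$ is the expected number of informed users among those in the window. Here $\Delta=2$ and $\mu=1$.
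\end{example}

Two features of the model are needed for fast algorithms: a bound on $\mu$, and paths that respect time. To isolate the second, define the \emph{snapshot problem}. Its stream consists of directed edges between users. The value of $S$ is the number of users reachable from $S$ in the graph of the last $N$ edges, in whatever order these arrived.

\begin{theorem}\label{thm:hard}
Assume SETH for randomized algorithms, and fix $\alpha,\delta\in(0,1)$. Even for $k=1$ and deterministic arcs, no algorithm that is correct with probability $2/3$ at each step maintains an $\alpha$-approximate solution
\begin{enumerate}
\item[(a)] for SIM with $\Delta=1$, in amortized time $\mu^{1-\delta}T^{o(1)}$; or
\item[(b)] for the snapshot problem, in amortized time $N^{1-\delta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the following result of Abboud, Rubinstein and Williams~\cite{ARW}; see also \cite[Theorem~4.2]{Peng}. Fix constants $c>1$ and $\delta'>0$. Let $\mathcal A,\mathcal B$ be families of $m$ nonempty subsets of $[q]$, where $q=m^{o(1)}$. Under SETH, time $O(m^{2-\delta'})$ does not suffice to distinguish the cases
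\[
\text{(yes) } B\subseteq A\text{ for some }A\in\mathcal A,\,B\in\mathcal B;
\qquad
\text{(no) } |A\cap B|<|B|/c\text{ for all }A\in\mathcal A,\,B\in\mathcal B.
\]
Take $c=\lceil3/\alpha\rceil$. Replacing each coordinate by $c$ copies ensures $|B|\ge c$. In both reductions each $A\in\mathcal A$ is a user and each $B\in\mathcal B$ has a query time. We accept if, at the query time of some $B$, the seed is a user $A$ with $|A\cap B|\ge|B|/c$. We never accept in the no case. Both streams have length $m^{1+o(1)}$, so either algorithm would run in time $m^{2-\delta+o(1)}$. It remains to check the yes case.

(a) Let $N=q$ and $M=T=2mq$. For each $j\in[q]$, the users $A$ containing $j$ form a thread, each replying to the previous one. Then, for each $B$ in turn, additional users $y_1,\ldots,y_q$ act once each. User $y_j$ replies to the last of the initial actions in thread $j$ if $j\in B$ and the thread is nonempty. Otherwise $y_j$ posts an action without a parent. The query time of $B$ is the end of these $q$ actions. At that time $A$ has value $|A\cap B|$ and each $y_j$ has value $1$. If $B$ is contained in a member of $\mathcal A$, the seed has value at least $\alpha|B|\ge3$, so we accept.

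(b) Let $\mathcal B=\{B_1,\ldots,B_m\}$ and $h=4mq$. For each $j\in[q]$, add users $y_j$ and $z_j$ and $h$ private leaves of $z_j$. Add a gate $g_{ij}$ for each $j\in B_i$. Dummy edges join two further users. The stream has three parts.
\begin{enumerate}
\item For each $i$: $q$ dummy edges, then the edges $g_{ij}\to z_j$, padded with dummies to length $q$.
\item All edges $A\to y_j$ with $j\in A$, and all edges from each $z_j$ to its leaves.
\item For each $i$: the edges $y_j\to g_{ij}$, padded with dummies to length $q$, then $q$ dummy edges.
\end{enumerate}
Let $N$ be the total length of the first two parts. The query time of $B_i$ is $2q(i-1)+q$ steps into the third part. The edge into a gate $g_{i'j}$ is then present exactly when $i'\le i$, and the edge out of it exactly when $i'\ge i$. All of the second part is present. So $y_j$ reaches $z_j$ exactly when $j\in B_i$.

No user reaches more than $h$ non-leaves. Hence $A$ has value between $|A\cap B_i|h$ and $(|A\cap B_i|+1)h$, and every other user has value at most $2h$. If $B_i$ is contained in a member of $\mathcal A$, the seed has value at least $\alpha|B_i|h\ge3h$. It is therefore a user $A$ with $|A\cap B_i|\ge\alpha|B_i|-1\ge|B_i|/c$, and we accept.
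\end{proof}

From now on $0<\eps\le1/5$. Table~\ref{tab:notation} fixes the parameters of the algorithms.

\begin{table}[h]
\centering
\caption{Parameters}\label{tab:notation}
\begin{tabular}{|l|l|}
\hline
$\beta=\eps/4$ & internal accuracy\\
$\theta=\lceil c_0\beta^{-2}\ln T\rceil$ & threshold, for a large absolute constant $c_0$\\
$L=\lceil\log_2M\rceil$, \ $Z=L+1$ & largest zone level, and number of levels\\
$g=\beta k/(2Z)$ & a zone $J$ has cap $|J|/g$ and quota $7k\theta|J|/g$\\
\hline
\end{tabular}
\end{table}

\section{Zoned Reverse Search}\label{sec:search}

Section~\ref{sec:probes} reduces the expected influence to coverage of a random sample. Section~\ref{sec:zones} describes the search, and Section~\ref{sec:certificate} shows what it preserves.

All frames below satisfy $|W|\le N$ and $|V|\le M$. A frame is \emph{trivial} if at most $k$ users act in $W$. These users then form an optimal solution, and counters maintain them in constant time per action. A nontrivial frame has $k\le\OPT_F\le N$, so we may assume $k<N$.

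\subsection{Probes}\label{sec:probes}

A \emph{rate} is an integer power of $1+\beta$ in $[k\theta/N,\,3\theta]$. There are $O(\beta^{-1}\log T)$ rates, and we run a separate copy of everything for each of them.

At rate $\lambda$, each user has $\lceil\lambda\rceil$ candidate \emph{probes}. Each is kept independently with probability $\lambda/\lceil\lambda\rceil$. Every probe has its own independent realization of the live arcs. All these coins are flipped when first needed and then remembered.

Let $\Cov_F(S)$ be the set of probes whose user lies in $I_F(S)$ in the probe's realization. Put $\Gamma_F=\max_{|S|\le k}|\Cov_F(S)|$. The rate is \emph{calibrated} for $F$ if
\[
(2+\beta)k\theta\le\Gamma_F\le3k\theta .
\]

\begin{lemma}\label{lem:sample}
With probability at least $1-1/T$, every nontrivial frame $F$ has a calibrated rate $\lambda^*$ with the following property. If $|S|\le k$ and $|\Cov_F(S)|\ge2\gamma k\theta$ at some rate $\lambda\le\lambda^*$, where $\gamma\ge1/2$, then $\sigma_F(S)\ge\gamma(1-4\beta)\OPT_F$.
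\end{lemma}

\begin{proof}
The number $|\Cov_F(S)|$ is a sum of independent indicators with mean $\lambda\sigma_F(S)$. By the Chernoff bound,
\begin{equation}\label{eq:chernoff}
\bigl||\Cov_F(S)|-\lambda\sigma_F(S)\bigr|\le\beta\max\{\lambda\sigma_F(S),\,k\theta\}
\end{equation}
fails with probability at most $2e^{-\beta^2k\theta/3}\le2T^{-c_0k/3}$. There are at most $T^3$ frames, $T^{O(1)}$ rates, and $(T+1)^k$ sets of at most $k$ users from the stream. For large $c_0$, all the inequalities~\eqref{eq:chernoff} hold with probability at least $1-1/T$.

Since $k\le\OPT_F\le N$ and $\beta\le1/20$, some rate $\lambda^*$ satisfies
\[
(2+4\beta)k\theta\le\lambda^*\OPT_F<(1+\beta)(2+4\beta)k\theta .
\]
At this rate, \eqref{eq:chernoff} gives
\[
(2+\beta)k\theta\le(1-\beta)(2+4\beta)k\theta\le\Gamma_F\le(1+\beta)^2(2+4\beta)k\theta\le3k\theta .
\]
Now let $|\Cov_F(S)|\ge2\gamma k\theta\ge k\theta$ at rate $\lambda\le\lambda^*$. Whichever term attains the maximum in~\eqref{eq:chernoff}, we get $\lambda\sigma_F(S)\ge(1-\beta)|\Cov_F(S)|$. Hence
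\[
\sigma_F(S)\ge\frac{2\gamma(1-\beta)k\theta}{\lambda^*}
\ge\frac{\gamma(1-\beta)}{(1+\beta)(1+2\beta)}\OPT_F\ge\gamma(1-4\beta)\OPT_F.\qedhere
\]
\end{proof}

\subsection{The Search}\label{sec:zones}

A \emph{zone} is an interval of positions $(i2^h,(i+1)2^h]$ with integers $i\ge0$ and $0\le h\le L$. It may extend into the future. Every action lies in $Z$ zones.

Every interval $V$ of length at most $M$ has a \emph{cover}: at most $Z$ disjoint zones whose union contains $V$ and no position before $V$. To obtain it, start at the first position of $V$ and repeatedly take the longest zone that starts at the current position. The lengths increase strictly until they reach $2^L\ge M$.

A \emph{search} has a fixed \emph{floor}, below which it never looks, and is fed actions in any order. It records pairs $(x,a)$ of a probe and an action as \emph{found}. Its counters start at zero and are created on demand. Different searches at the same rate share the probes and their coins, but nothing else. Algorithm~\ref{alg:search} gives the details.

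\begin{algorithm}[h]
\caption{\textsc{Zoned Reverse Search}}\label{alg:search}
\begin{algorithmic}[1]
\STATE \textbf{procedure} \textsc{Feed}$(b)$: call \textsc{Visit}$(x,b,b)$ for each probe $x$ of $u(b)$
\STATE \textbf{procedure} \textsc{Visit}$(x,a,b)$:
\STATE \textbf{if} $a$ is below the floor or $(x,a)$ is already found \textbf{then return}
\STATE mark $(x,a)$ as found and report $(x,a,b)$
\FORALL{zones $J$ containing $a$}
  \STATE $\cnt(x,J)\gets\cnt(x,J)+1$
  \IF{$\cnt(x,J)\le|J|/g$ \AND $\paid(J)<7k\theta|J|/g$}
    \STATE $J$ \emph{pays} for $(x,a)$: $\paid(J)\gets\paid(J)+1$
  \ENDIF
\ENDFOR
\IF{some zone paid for $(x,a)$}
  \STATE \emph{expand} $(x,a)$: call \textsc{Visit}$(x,a',b)$ for each parent $a'$ of $a$ whose arc is live for $x$
\ENDIF
\end{algorithmic}
\end{algorithm}

Every report $(x,a,b)$ is true: $x$ is a probe of $u(b)$, and $a\leadsto b$ in the realization of $x$.

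\begin{example}
Suppose a user replies to an old, deep thread and later to a recent one. With one cap for the whole horizon, a probe of this user could spend the cap on the old thread and never explore the recent one. After the old thread expires, nothing would account for the omission. In Algorithm~\ref{alg:search}, the old thread consumes only the caps of zones that meet it. Once it has left $V_t$, the cover of $V_t$ uses none of these zones.
\end{example}

\begin{lemma}\label{lem:cost}
Suppose a search is fed at most $N$ actions, all among the $2M$ positions that start at its floor. Then it makes $O(\Delta\mu N\theta Z^2/\beta)$ calls to \textsc{Visit}.
\end{lemma}

\begin{proof}
A zone with $|J|<g$ never pays. Any other zone pays at most $7k\theta|J|/g+1\le8k\theta|J|/g$ times. On each level, the zones that meet the $2M$ positions have total length at most $2M+2\cdot2^L\le6M$. Since $k/g=2Z/\beta$, there are $O(M\theta Z^2/\beta)$ expansions.

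A user has at most $3\theta$ probes, and a fed action has at most $d$ ancestors. So there are also at most $3\theta Nd$ expansions. Each expansion makes at most $\Delta$ calls, and \textsc{Feed} makes at most $3\theta N$ calls in total.
\end{proof}

\subsection{What the Search Preserves}\label{sec:certificate}

A \emph{state} is a search as it stood after some completed call to \textsc{Feed}. One or two states \emph{serve} the frame $F=(W,V)$ if the actions fed to them together form exactly $W$, and their floors are at most $\min V$. For a user $u$, let $E(u)$ be the set of probes $x$ such that one of these states has found a pair $(x,a)$ with $a\in V$ and $u(a)=u$. As reports are true, $E(u)\subseteq\Cov_F(\{u\})$.

Quotas may run out in many zones. The next lemma shows that they do not run out in the cover of a frame for which the rate is calibrated.

\begin{lemma}\label{lem:quota}
If $\Gamma_F\le3k\theta$, then $\paid(J)\le6k\theta|J|/g$ in each state serving $F$, for each zone $J$ in the cover of $V$.
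\end{lemma}

\begin{proof}
Draw $k$ positions of $J$ independently and uniformly. Let $S$ be the users of those drawn positions that lie in $V$. Every pair $(x,a)$ that the state has found with $a\in J$ has $a\in V$. So a probe with $\cnt(x,J)=r$ lies in $\Cov_F(S)$ with probability at least
\[
1-(1-r/|J|)^k\ge\tfrac12\min\{1,\,kr/|J|\}.
\]
Hence $\sum_x\min\{1,\,k\cnt(x,J)/|J|\}\le2\Gamma_F$.

The zone pays for $x$ at most $\min\{r,|J|/g\}$ times. Since $g\le k$, this is at most $(|J|/g)\min\{1,kr/|J|\}$. Summing over $x$ gives $\paid(J)\le2\Gamma_F|J|/g$.
\end{proof}

The sets $E(u)$ can be much smaller than the true influence sets. Nevertheless, small marginal gains for these sets bound the true optimum.

\begin{lemma}\label{lem:certificate}
Let one or two states serve $F$, and let $\Gamma_F\le3k\theta$. If a set $C$ of probes satisfies $|E(u)\setminus C|\le\tau$ for every user $u$, then
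\[
\Gamma_F\le|C|+(1+\beta)k\tau .
\]
\end{lemma}

\begin{proof}
Call a probe $x$ \emph{capped} if $\cnt(x,J)>|J|/g$ in one of the states, for some zone $J$ in the cover of $V$. Fix the state and $J$. Each $a\in J$ occurs in at most $\tau$ found pairs $(x,a)$ with $x\notin C$, because these probes belong to $E(u(a))\setminus C$. So there are at most $|J|\tau$ such pairs in $J$. Therefore at most $g\tau$ probes outside $C$ are capped by this state and zone. In total, at most $2Zg\tau=\beta k\tau$ probes outside $C$ are capped.

Now let $|S|\le k$, and let $x\in\Cov_F(S)$ be uncapped. In the realization of $x$ there is a live path from some $a\in V$ with $u(a)\in S$ to an action $b\in W$ of the user of $x$. Positions increase along the path, so all of it lies in $V$. Consider a state that was fed $b$. It has found $(x,b)$.

Suppose this state has found $(x,a')$ with $a'\in V$, and let $J$ be the zone of the cover that contains $a'$. Counters only increase. When the pair was found, the cap test for $J$ therefore passed because $x$ is uncapped, and the quota test passed by Lemma~\ref{lem:quota}. So the pair was expanded. Following the path backwards, we see that $(x,a)$ is found, and hence $x\in E(u(a))$.

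Thus at most $k\tau$ uncapped probes of $\Cov_F(S)$ lie outside $C$. Adding the two bounds proves the lemma.
\end{proof}

\section{Maintaining the Seeds}

We first treat the exact window, in Sections~\ref{sec:exact} and~\ref{sec:analysis}. Section~\ref{sec:checkpoints} then uses the same search to build checkpoints with ratio $1-1/e-\eps$.

\subsection{The Framework for Exact Windows}\label{sec:exact}

Fix a rate. The framework has three parts.

\medskip\noindent\textbf{Two searches per block.}
Divide the stream into blocks $(jN,(j+1)N]$. Block $j$ has two searches, both with floor $\max\{1,jN-M+1\}$. The \emph{forward} search is fed the actions of the block as they arrive. The \emph{backward} search is run in full at time $(j+1)N+1$, and is fed the same actions from newest to oldest.

A report $(x,a,b)$ creates a \emph{membership} $(u(a),x)$. It is alive from the time of the report through time $\min\{b+N,\,a+M\}-1$. We discard it if this interval is empty.

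\medskip\noindent\textbf{A threshold rule.}
Algorithm~\ref{alg:insert} processes memberships one at a time. It keeps a seed set $S$, a set $C$ of claimed probes, and a pending set $P(u)$ for each user. All are initially empty. Since $|P(u)|\le\theta$, an insertion takes $O(\theta)$ steps. We log its changes, so it can be undone in the same number of steps.

\begin{algorithm}[h]
\caption{\textsc{Insert}$(u,x)$}\label{alg:insert}
\begin{algorithmic}[1]
\STATE \textbf{if} $|S|=k$ \textbf{then return}
\STATE \textbf{if} $u\in S$ \textbf{then} add $x$ to $C$ and \textbf{return}
\STATE $P(u)\gets(P(u)\cup\{x\})\setminus C$
\STATE \textbf{if} $|P(u)|\ge\theta$ \textbf{then} $S\gets S\cup\{u\}$ and $C\gets C\cup P(u)$
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Rollback.}
When a membership is created, partition its lifetime into $O(Z)$ zones, now read as intervals of time. Store the membership with each of them. At time $t$, after the searches have made their reports, undo the insertions of all zones that ended at time $t-1$, in reverse order. Then insert the memberships of all zones that start at $t$, longest zone first.

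Zones are nested or disjoint, so the undone insertions are always the most recent ones. No membership is added to a zone after its starting time. Thus the current state of Algorithm~\ref{alg:insert} results from inserting exactly the alive memberships, in some order.

\medskip
If $F_t$ is trivial, the answer is the set of users acting in $W_t$. Otherwise it is a pointer to the set $S$ of the smallest rate with $|C|\ge k\theta$, or the empty set if there is no such rate.

\subsection{Theoretical Analysis}\label{sec:analysis}

\begin{lemma}\label{lem:success}
At every time $t$ and every rate, $C\subseteq\Cov_{F_t}(S)$. If the rate is calibrated for $F_t$, then $|C|\ge k\theta$.
\end{lemma}

\begin{proof}
An alive membership comes from a true report $(x,a,b)$ with $a\in V_t$ and $b\in W_t$. Every probe in $C$ has an alive membership with a user in $S$. This proves the first claim.

For the second claim, each added seed brings $\theta$ new probes to $C$, so we are done if $|S|=k$. Assume $|S|<k$. Then no insertion was ignored. Each inserted probe of a user $u\in S$ lies in $C$. Each inserted probe of a user $u\notin S$ lies in $C\cup P(u)$, where $|P(u)|<\theta$.

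The window $W_t$ consists of a prefix of the current block and a possibly empty suffix of the previous block. Take the current state of the forward search. If the suffix is nonempty, also take the state of the previous block's backward search just after it was fed this suffix. These states serve $F_t$. Every pair $(x,a)$ that they have found was reported with some $b\in W_t$, so its membership is alive if $a\in V_t$.

Hence $|E(u)\setminus C|\le\theta$ for all $u$. Lemma~\ref{lem:certificate} gives
\[
|C|\ge\Gamma_{F_t}-(1+\beta)k\theta\ge k\theta.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:exact}
For every stream fixed in advance, with probability at least $1-1/T$, the framework maintains a $(1/2-\eps)$-approximate solution for SIM at all times. Its amortized time per action is $O(\Delta\mu\,\eps^{-6}\log^6T)$.
\end{theorem}

\begin{proof}
Assume the event of Lemma~\ref{lem:sample}, and let $F_t$ be nontrivial. By Lemma~\ref{lem:success}, the rate $\lambda^*$ has $|C|\ge k\theta$. So the answer $S$ comes from a rate $\lambda\le\lambda^*$, at which $|\Cov_{F_t}(S)|\ge k\theta$. Lemma~\ref{lem:sample} with $\gamma=1/2$ gives $\sigma_{F_t}(S)\ge(1/2-2\beta)\OPT_{F_t}$.

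Lemma~\ref{lem:cost} applies to every search. A call to \textsc{Visit} updates $O(Z)$ counters and creates at most one membership. That membership is inserted and undone $O(Z)$ times, at cost $O(\theta)$ each, within the next $N$ steps. For each rate, any $N$ consecutive steps involve the work of $O(1)$ searches. The amortized time is therefore
\[
O\!\left(\frac{\log T}{\beta}\cdot\frac{\Delta\mu\theta Z^2}{\beta}\cdot Z\theta\right)=O(\Delta\mu\,\eps^{-6}\log^6T).\qedhere
\]
\end{proof}

\subsection{Checkpoints with the Optimal Ratio}\label{sec:checkpoints}

Without expiry there is no rollback, and the threshold can move. We use this to build a checkpoint oracle in the sense of~\cite{WFLT}.

Put $D=M-N$. Let $\OPT_t(N')$ be the optimum at time $t$ for window size $N'$ and horizon $N'+D$. It is nondecreasing in $N'$ and lies in $[1,N']$.

\begin{theorem}\label{thm:optimal}
Let $w=1+\lfloor\eps^2N/(4\ln T)\rfloor$. There is an algorithm with amortized time $O(\Delta\mu\,\eps^{-6}\log^6T)$ per action and the following guarantee. For every stream fixed in advance, with probability at least $1-1/T$, its answer $S_t$ satisfies at all times
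\[
|S_t|\le k\qquad\text{and}\qquad\sigma_{F_t}(S_t)\ge(1-1/e-\eps)\,\OPT_t(N-w+1).
\]
\end{theorem}

\begin{proof}
Start a checkpoint at each time $s=1,w+1,2w+1,\ldots$ and run it for $N$ steps. At time $t$ its frame is $F=([s,t],[\max\{1,s-D\},t])$. We answer with the oldest running checkpoint. Both intervals of its frame are contained in those of $F_t$, and they contain those for window size $N-w+1$. It therefore suffices to approximate $\OPT_F$. Trivial frames are handled as before.

For each rate, the checkpoint feeds the arriving actions to one search with floor $\max\{1,s-D\}$. The current state of this search serves $F$, and the sets $E(u)$ only grow. We maintain a set $S$, initially empty, and the union $C=\bigcup_{u\in S}E(u)$. Define
\[
\tau=\frac{2k\theta-|C|}{(1+\beta)k}.
\]
After each action, while $|S|<k$, $\tau>0$, and some user $u$ has $|E(u)\setminus C|\ge\tau$, we add $u$ to $S$ and update $C$ and $\tau$. Let $\gamma=1-e^{-1/(1+\beta)}$. The answer is the set $S$ of the smallest rate with $|C|\ge2\gamma k\theta$, or the empty set if there is none.

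We claim that a calibrated rate has $|C|\ge2\gamma k\theta$. This is clear if $\tau\le0$. Each added seed multiplies the deficit $2k\theta-|C|$ by at most $1-1/((1+\beta)k)$, and the deficit never increases. So the claim also holds if $|S|=k$. In the remaining case $|E(u)\setminus C|<\tau$ for all $u$. Lemma~\ref{lem:certificate} then gives $\Gamma_F\le2k\theta$, which contradicts calibration.

We have $C\subseteq\Cov_F(S)$ and $\gamma\ge1-1/e-\beta\ge1/2$. By Lemma~\ref{lem:sample}, the answer has value at least
\[
\gamma(1-4\beta)\OPT_F\ge(1-1/e-\eps)\OPT_F .
\]

To implement the rule, keep the numbers $|E(u)\setminus C|$ in a priority queue. For each probe $x$, keep the list of users $u$ with $x\in E(u)$. A probe enters $C$ once, so each found pair causes $O(1)$ queue operations. By Lemma~\ref{lem:cost}, one checkpoint at one rate costs $O(\Delta\mu N\theta Z^2\beta^{-1}\log T)$. Any $N$ consecutive steps involve $O(N/w)=O(\eps^{-2}\log T)$ checkpoints, each with $O(\beta^{-1}\log T)$ rates. Multiplying and dividing by $N$ gives the stated time.
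\end{proof}

Shortening the window can lose much value only where the optimum changes sharply with the window size. Few sizes have this property.

\begin{corollary}\label{cor:most}
Fix a stream, a time $t$, and integers $D\ge0$ and $N_0\ge1$ with $2N_0+D\le T$. For all but at most $\eps N_0$ of the sizes $N\in(N_0,2N_0]$, the following holds. With probability at least $1-1/T$, the algorithm of Theorem~\ref{thm:optimal} with window $N$ and horizon $N+D$ returns at time $t$ a $(1-1/e-2\eps)$-approximate solution for that exact window.
\end{corollary}

\begin{proof}
Let $r=\lfloor\eps^2N_0/(2\ln T)\rfloor$, so that $w-1\le r<N_0$ for every such $N$. If $r=0$, Theorem~\ref{thm:optimal} gives the claim. Otherwise call $N$ bad if $\OPT_t(N)>(1+\eps)\OPT_t(N-r)$. The optimum is nondecreasing and lies in $[1,T]$. So each residue class modulo $r$ contains at most $\log_{1+\eps}T\le2\eps^{-1}\ln T$ bad sizes, and at most $\eps N_0$ sizes are bad in total. For every other $N$, Theorem~\ref{thm:optimal} gives ratio $(1-1/e-\eps)/(1+\eps)\ge1-1/e-2\eps$.
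\end{proof}

\section{Conclusion}

When influence follows time-respecting paths with a bounded number of parents per action and a horizon of $O(N)$ actions, seeds for the cardinality objective can be maintained in polylogarithmic amortized time, at any cascade depth and for any $k$. The ratio is $1/2-\eps$ for every window. It is arbitrarily close to $1-1/e$ for most window sizes at each step. Under SETH, ignoring the order of time or allowing unbounded horizon and depth makes every constant ratio cost almost linear time.

We have not proved that $1/2$ is optimal for exact windows. The barrier of~\cite{CP} concerns oracle access and arbitrary deletions, and does not apply to this explicit model. Worst-case update bounds, streams that react to the published seeds, and general submodular objectives are also outside our results. The exponents have not been optimized, and we report no experiments.

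\end{document}
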